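\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\LARGE \bf A Short Proof of Finite Regret for\\ Recursive Proximal Learning under Sufficient Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karapetyan, Balta, Tsiamis, Iannelli and Lygeros showed that their recursive proximal learning controller is asymptotically stable and has finite regret. Their setting has matched uncertainty, exponentially incrementally input-to-state stable nominal dynamics, bounded and sufficiently exciting regressors, and a locally Lipschitz cost. We derive this theorem from one telescoping inequality. The resulting estimate implies both of their regret bounds, and the same computation covers least squares with forgetting under persistent excitation. As in the original proof, the constants require that the excitation time count the samples already observed, and that the matching error stay within the admissible disturbance radius. We show that the bounds can fail otherwise, and give the constants that apply in general.
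\end{abstract}

\section{Introduction}

An adaptive controller has to act while its model is still wrong. Regret measures the price of this by comparing the accumulated cost with that of a controller that knows the model. For matched uncertainty, constant regret was obtained in continuous time in \cite{gaudio}. Discrete-time bounds for velocity gradient and online least squares updates followed in \cite{boffi}, and bounds on the prediction loss of mirror descent updates in \cite{boveiri}.

In \cite{source}, the authors introduce recursive proximal learning (RPL). Their main result, \cite[Thm.~1]{source}, gives asymptotic stability and two regret bounds, both bounded in the horizon, for incrementally stable nominal dynamics under sufficient excitation (SE). Its proof, the only one we know of, rewrites the update as a Newton step and establishes two contractions, one for the parameter error and one for a lifted input of growing dimension. Each contraction is then propagated through the dynamics, separately before and after the excitation time. This leaves four sums of convolutions to estimate. Stability is deduced from input-to-state stability theory.

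We give a shorter argument. Firstly, we write the optimality condition of RPL in a form that telescopes, which bounds the total matching error directly. Secondly, we read off stability and both regret bounds from this one sum. The lifted contraction, the phase-by-phase state estimates and the second pass through the dynamics are not needed, and no external result is used. Finally, we apply the same computation to recursive least squares with forgetting factor (RLSFF) under persistence of excitation (PE), recovering \cite[Thm.~2]{source}.

The individual tools are known, and our contribution is the route. The one-step inequality is a rearrangement of the classical contraction of a proximal step \cite{rockafellar}, which is also the first part of \cite[Lem.~1]{source}. Summing an incremental stability estimate to pass from input errors to regret appears in \cite{boffi} and, closest to our use, in \cite[Lem.~2]{closed}.

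The proof in \cite{source} relies on two conventions that its printed hypotheses do not state, one on the indexing of SE and one on the disturbance radius. We make both explicit, cover the cases where they fail, and show in Section~\ref{sec:example} that the printed bounds are false in general without them.

\textit{Notation}: Vectors carry the Euclidean norm and matrices the induced norm. For symmetric matrices, $\succeq$ is the semidefinite order and $\lambda_{\min}$ the least eigenvalue. We write $\mathcal{B}_r=\{x:\|x\|\le r\}$, and time starts at $0$.

\section{Problem Statement}

The plant of \cite{source} is
\begin{equation*}
x_{k+1}=f_k(x_k)+B_k(x_k)\left(u_k-\phi_k^\top(x_k)\theta^\star\right),
\end{equation*}
with state $x_k\in\mathbb{R}^n$, input $u_k\in\mathbb{R}^m$ and unknown parameter $\theta^\star\in\mathbb{R}^p$. The maps $f_k$, $B_k$, $\phi_k$ are known, with $f_k(0)=0$ and $\|B_k(x)\phi_k^\top(x)\|\le b$ for all $k$ and $x$. The nominal dynamics are uniformly exponentially incrementally input-to-state stable, in the following sense.

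\begin{assumption}\label{as:iss}
There are $c_0,c_w,r_w>0$ and $\rho\in(0,1)$ such that any solutions of $z_{k+1}=f_k(z_k)$ and $z'_{k+1}=f_k(z'_k)+w_k$, started at any time $k_0$ and with all $w_k\in\mathcal{B}_{r_w}$, obey for $k\ge k_0$
\begin{multline*}
\|z'_k-z_k\|\le c_0\rho^{k-k_0}\|z'_{k_0}-z_{k_0}\|\\
+c_w\sum_{i=k_0}^{k-1}\rho^{k-i-1}\|w_i\|.
\end{multline*}
\end{assumption}

In \cite{source} the property is assumed to be uniform and is displayed for $k_0=0$. We have spelled out the uniformity as in \cite[Def.~1]{closed}. Only Lemma~\ref{lem:large} uses $k_0>0$.

\subsection{Online Estimation}

Given an estimate $\theta_k$, the controller applies $u_k=\phi_k^\top(x_k)\theta_k$. With $\tilde\theta_k:=\theta_k-\theta^\star$ and $A_k:=B_k(x_k)\phi_k^\top(x_k)$, the closed loop reads
\begin{equation*}
x_{k+1}=f_k(x_k)+w_k,\qquad w_k:=A_k\tilde\theta_k .
\end{equation*}
We call $w_k$ the matching error. Observing $x_{k+1}$ reveals $y_k:=f_k(x_k)+A_k\theta_k-x_{k+1}=A_k\theta^\star$. Let $\Phi_k$ be the vertical stack of $A_0,\dots,A_{k-1}$, and let
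\begin{equation*}
H_k:=\Phi_k^\top\Phi_k=\sum_{i=0}^{k-1}A_i^\top A_i .
\end{equation*}

\subsection{Regret}

The benchmark knows $\theta^\star$, so it follows $x^\star_{k+1}=f_k(x^\star_k)$ from $x_0^\star=x_0$. For a locally Lipschitz cost $c$, the regret is
\begin{equation*}
\mathcal{R}_T:=\sum_{k=0}^{T-1}\big(c(x_k)-c(x_k^\star)\big).
\end{equation*}
As in \cite{source}, $L_c$ is a Lipschitz constant of $c$ on $\mathcal{B}_R$, where
\begin{equation*}
R:=c_0\|x_0\|+\frac{c_wb\|\tilde\theta_0\|}{1-\rho}.
\end{equation*}
Asymptotic stability means that $(x,\tilde\theta)=(0,0)$ is Lyapunov stable and attracts each trajectory that meets the excitation hypothesis.

Call a closed-loop trajectory \emph{admissible} if $w_k\in\mathcal{B}_{r_w}$ for all $k$. The proof in \cite{source} takes this for granted when it applies Assumption~\ref{as:iss}. Along such a trajectory, comparing $x^\star$ with $0$ and with $x$ gives
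\begin{equation}\label{eq:iss}
\begin{split}
\|x_k^\star\|&\le c_0\rho^k\|x_0\|,\\
\|x_k-x_k^\star\|&\le c_w\sum_{i=0}^{k-1}\rho^{k-i-1}\|w_i\|.
\end{split}
\end{equation}

\section{Recursive Proximal Learning}

For fixed $\varepsilon>0$ and $\theta_0\in\mathbb{R}^p$, the RPL estimate at time $k\ge1$ is
\begin{equation}\label{eq:rpl}
\theta_k=\argmin_\theta\ \sum_{i=0}^{k-1}\|A_i\theta-y_i\|^2+\varepsilon\|\theta-\theta_{k-1}\|^2 .
\end{equation}

\subsection{Telescoping in Parameter Space}

\begin{definition}\label{def:se}
The regressors $A_k$ are sufficiently exciting if $H_{T_s}\succeq\delta I_p$ for some $T_s\ge1$ and $\delta>0$.
\end{definition}

Thus $T_s$ is the number of samples used. This is the condition with which \cite[Lem.~1]{source} obtains contraction from step $T_s$ on. The printed \cite[Def.~1]{source} instead sums up to $i=T_s$. Under that definition, all our statements apply with $T_s+1$ in place of $T_s$.

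The next assumption is used only to recover the second bound of \cite{source}.

\begin{assumption}\label{as:beta}
There is a $\beta>0$ with $H_k\preceq\beta I_p$ for all $k$.
\end{assumption}

\begin{lemma}\label{lem:sum}
Under \eqref{eq:rpl}, $\|\tilde\theta_k\|$ is nonincreasing. If SE holds, then
\begin{equation*}
\sum_{k\ge T_s}\|\tilde\theta_k\|\le\frac{\varepsilon}{\delta}\|\tilde\theta_0\|.
\end{equation*}
\end{lemma}

\begin{proof}
Since $y_i=A_i\theta^\star$, the optimality condition of \eqref{eq:rpl} is $H_k\tilde\theta_k=\varepsilon(\tilde\theta_{k-1}-\tilde\theta_k)$. Take the inner product with $\tilde\theta_k/\|\tilde\theta_k\|$ and use Cauchy--Schwarz to get
\begin{equation}\label{eq:key}
\lambda_{\min}(H_k)\,\|\tilde\theta_k\|\le\varepsilon\big(\|\tilde\theta_{k-1}\|-\|\tilde\theta_k\|\big),
\end{equation}
which also holds if $\tilde\theta_k=0$. The left side is nonnegative, proving the first claim. For $k\ge T_s$ it is at least $\delta\|\tilde\theta_k\|$, while the right sides telescope to at most $\varepsilon\|\tilde\theta_0\|$.
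\end{proof}

\subsection{Closed-loop Analysis}

Set $b_0:=\max_{k<T_s}\|A_k\|$ and $b_1:=\sup_{k\ge T_s}\|A_k\|$. The bounds of \cite{source} involve
\begin{gather*}
\eta:=\frac{\varepsilon}{\delta+\varepsilon},\qquad
\gamma:=\eta\sqrt{\beta/\delta},\qquad
c_p:=\|\Phi_{T_s}\|,\\
F(q):=\frac{T_s}{1-\rho}+\frac{\rho^T+(1-q)\rho+q}{(1-\rho)^2(1-q)}.
\end{gather*}
Parts (i) and (iii) below are \cite[Thm.~1]{source}, and part (ii) sharpens it.

\begin{theorem}\label{thm:rpl}
Suppose that Assumption~\ref{as:iss} holds and that the RPL trajectory is admissible and satisfies SE. Then:
\begin{enumerate}
\item[(i)] The closed loop is asymptotically stable.
\item[(ii)] For every $T$,
\begin{equation}\label{eq:main}
\mathcal{R}_T\le\frac{c_wL_c\|\tilde\theta_0\|}{1-\rho}\Big(b_0T_s+b_1\frac{\varepsilon}{\delta}\Big).
\end{equation}
\item[(iii)] In particular,
\begin{equation}\label{eq:first}
\mathcal{R}_T\le c_wbL_c\|\tilde\theta_0\|F(\eta).
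\end{equation}
If also Assumption~\ref{as:beta} holds and $\varepsilon(\sqrt\beta-\sqrt\delta)<\delta\sqrt\delta$, that is, $\gamma<1$, then
\begin{equation}\label{eq:second}
\mathcal{R}_T\le c_wc_pL_c\|\tilde\theta_0\|F(\gamma).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sum}, $\|\tilde\theta_k\|\le\|\tilde\theta_0\|$, so \eqref{eq:iss} keeps $x_k$ and $x_k^\star$ in $\mathcal{B}_R$. These bounds do not use SE, and $b\|\tilde\theta_0\|\le r_w$ ensures admissibility, so they give Lyapunov stability.

Sum the second line of \eqref{eq:iss} over $k$. Each $\|w_i\|$ receives total weight $c_w/(1-\rho)$, so Lemma~\ref{lem:sum} yields
\begin{equation}\label{eq:sum}
\begin{split}
\sum_{k\ge0}\|x_k-x_k^\star\|&\le\frac{c_w}{1-\rho}\sum_{i\ge0}\|A_i\tilde\theta_i\|\\
&\le\frac{c_w\|\tilde\theta_0\|}{1-\rho}\Big(b_0T_s+b_1\frac{\varepsilon}{\delta}\Big).
\end{split}
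\end{equation}
Multiplying by $L_c$ proves (ii). Being summable, $\tilde\theta_k$ and $x_k-x_k^\star$ tend to zero. So does $x_k^\star$, which proves (i).

For (iii), note that $(1-\rho)F(q)\ge T_s+q/(1-q)$ for $q\in(0,1)$, and that $\varepsilon/\delta=\eta/(1-\eta)$. Hence $b_0,b_1\le b$ gives \eqref{eq:first}. Next, $b_0\le c_p$ because $A_k$ is a block of $\Phi_{T_s}$ for $k<T_s$. SE and Assumption~\ref{as:beta} give $\sqrt\delta\le c_p\le\sqrt\beta$ and $b_1\le\sqrt\beta$, so $b_1\eta\le c_p\gamma$ and $\eta\le\gamma$. Thus $b_1\varepsilon/\delta\le c_p\gamma/(1-\gamma)$, which gives \eqref{eq:second}.
\end{proof}

Our $\gamma$ is the uniform rate obtained in the proof of \cite[Lem.~1]{source}. The statement of that lemma only asks for some $\gamma\in(0,1)$ with $\|\Phi_{k+1}\tilde\theta_k\|\le\gamma\|\Phi_k\tilde\theta_{k-1}\|$ for $k\ge T_s$. Bound \eqref{eq:second} holds for any such number too. Indeed, for $k\ge T_s$ one then has $\|w_k\|\le\|\Phi_{k+1}\tilde\theta_k\|\le\gamma^{k-T_s+1}c_p\|\tilde\theta_0\|$, and the first line of \eqref{eq:sum} applies.

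It remains to treat trajectories that are not admissible, which the proof in \cite{source} does not address. We use the comparison known in numerical analysis as Lady Windermere's fan \cite{hairer}.

\begin{lemma}\label{lem:large}
Under Assumption~\ref{as:iss}, every closed-loop trajectory satisfies \eqref{eq:iss} with $c_0$ in place of $c_w$. Consequently, Theorem~\ref{thm:rpl} holds without admissibility if $c_w$ is replaced by $c_0$ in the bounds and in $R$.
\end{lemma}

\begin{proof}
Let $z^i$ be the nominal solution that starts from $x_i$ at time $i$. Then $z^{i+1}$ and $z^i$ differ by $w_i$ at time $i+1$, so $\|z_k^{i+1}-z_k^i\|\le c_0\rho^{k-i-1}\|w_i\|$ for $i<k$. Add these inequalities, using $z_k^0=x_k^\star$ and $z_k^k=x_k$.
\end{proof}

\section{RLS with Exponential Forgetting}

For $\lambda\in(0,1)$, the RLSFF estimate $\theta_k$ minimizes
\begin{equation*}
\sum_{i=0}^{k-1}\lambda^{2(k-1-i)}\|A_i\theta-y_i\|^2+\lambda^{2k}\varepsilon\|\theta-\theta_0\|^2 .
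\end{equation*}
Its convergence is quoted in \cite{source} from \cite{bruggemann}. We obtain it from the optimality condition, which is a form of the familiar error formula for this estimator (see, e.g., \cite{goel}). Again $T_s$ counts samples.

\begin{definition}
The regressors $A_k$ are persistently exciting if there are $T_s\ge1$ and $\delta>0$ with $H_{k+T_s}-H_k\succeq\delta I_p$ for all $k$.
\end{definition}

\begin{theorem}\label{thm:rls}
Suppose that Assumption~\ref{as:iss} holds and that the RLSFF trajectory is admissible and satisfies PE. Then the closed loop is asymptotically stable, and for every $T$
\begin{equation}\label{eq:rls}
\mathcal{R}_T\le\frac{c_wbL_c\|\tilde\theta_0\|}{1-\rho}\bigg(T_s+\frac{\sqrt{\varepsilon/\delta}}{1-\lambda}\bigg).
\end{equation}
Without admissibility, the same holds with $c_0$ in place of $c_w$, here and in $R$.
\end{theorem}

\begin{proof}
With $G_k:=\sum_{i<k}\lambda^{2(k-1-i)}A_i^\top A_i$, optimality reads $G_k\tilde\theta_k=\lambda^{2k}\varepsilon(\tilde\theta_0-\tilde\theta_k)$. As in \eqref{eq:key},
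\begin{equation*}
\lambda_{\min}(G_k)\,\|\tilde\theta_k\|\le\lambda^{2k}\varepsilon\big(\|\tilde\theta_0\|-\|\tilde\theta_k\|\big),
\end{equation*}
so $\|\tilde\theta_k\|\le\|\tilde\theta_0\|$. For $k\ge T_s$, the last $T_s$ terms of $G_k$ give $G_k\succeq\lambda^{2T_s}\delta I_p$, so also $\|\tilde\theta_k\|\le(\varepsilon/\delta)\lambda^{2(k-T_s)}\|\tilde\theta_0\|$. Summing the geometric mean of these two bounds gives
\begin{equation*}
\sum_{k\ge T_s}\|\tilde\theta_k\|\le\frac{\sqrt{\varepsilon/\delta}}{1-\lambda}\|\tilde\theta_0\|.
\end{equation*}
Use these estimates instead of Lemma~\ref{lem:sum} in the proof of Theorem~\ref{thm:rpl}(i) and (ii). The last claim follows from Lemma~\ref{lem:large}.
\end{proof}

\subsection{Analysis of the Bounds}

Estimate \eqref{eq:main} has one factor $(1-\rho)^{-1}$ where the second term of $F$ has two. Since $b_0\le\min\{b,c_p\}$, it also attaches the better constant to $T_s$ without Assumption~\ref{as:beta} and for every $\varepsilon>0$.

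The bound of \cite[Thm.~2]{source} is \eqref{eq:rls} with $\sqrt{\varepsilon/\delta}$ replaced by $c_r(1+\rho^T)/(1-\rho)$, where
\begin{equation*}
c_r^2=\frac{\varepsilon}{\delta}\cdot\frac{1-\lambda^{2T_s+2}}{1-\lambda^2}\ge\frac{\varepsilon}{\delta}.
\end{equation*}
It therefore follows from Theorem~\ref{thm:rls}.

\section{Example}\label{sec:example}

We show that neither convention can be removed from \eqref{eq:first} and \eqref{eq:second}. Take $n=m=1$, $p=2$, $B_k=1$ and
\begin{equation*}
\phi_0=\begin{bmatrix}1\\0\end{bmatrix},\quad
\phi_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
\tilde\theta_0=\begin{bmatrix}1\\1\end{bmatrix},
\end{equation*}
with $\phi_k=0$ for $k\ge2$. Let $c(x)=|x|$, $x_0=0$ and $\varepsilon<1$. Then $x_k^\star=0$, and we may take $b=L_c=\delta=1$ and $\beta=4$, so that $\gamma=2\eta<1$. The first RPL step leaves the second coordinate of the estimate unchanged. Hence $w_0=w_1=1$, and $w_k=0$ afterwards.

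\emph{Indexing of SE.} Let $f_k=0$. Assumption~\ref{as:iss} holds with $c_0=c_w=r_w=1$ and any $\rho\in(0,1)$. The trajectory is admissible, and $\mathcal{R}_T=2$ for $T\ge3$. The printed \cite[Def.~1]{source} allows $T_s=1$, for which $c_p=1$. The right sides of \eqref{eq:first} and \eqref{eq:second} would then tend to $\sqrt2<2$ as $\rho,\varepsilon\to0$. Definition~\ref{def:se} gives $T_s=2$.

\emph{Disturbance radius.} Now take $T_s=2$ and $f_1(x)=M\max\{x-\tfrac12,0\}$ with $M>0$, keeping $f_k=0$ for $k\ne1$. Assumption~\ref{as:iss} holds with $r_w=\tfrac12$, $c_w=1$ and $c_0=\max\{1,M/\rho\}$. Indeed, solutions started at time $0$ lie at time $1$ in $\mathcal{B}_{1/2}$, where $f_1$ vanishes, and for those started at time $1$ the constant $c_0$ absorbs the slope $M$. In closed loop, $x_1=1$ and $x_2=1+M/2$. So $\mathcal{R}_T=2+M/2$ for $T\ge3$, whereas the right sides of \eqref{eq:first} and \eqref{eq:second} do not depend on $M$.

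\section{Conclusion}

Under SE, the optimality condition of RPL telescopes into a bound on the total parameter error. With bounded regressors, a locally Lipschitz cost and Assumption~\ref{as:iss}, one further summation gives stability and both regret bounds of \cite{source}. The constants are those of \cite{source} under the two conventions used in its proof. Outside them, it suffices to replace $T_s$ by $T_s+1$ and $c_w$ by $c_0$, respectively. The same argument handles RLSFF under PE.

\end{document}
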